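# A Short Proof of the Optimality of Delete-Cluster Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Hansen (2025) that delete-cluster cross-validation selects a least squares model with asymptotically minimal mean-squared error. The conditions are his: independent clusters, bounded error moments of an order above four, error covariances bounded below, vanishing cluster leverage, and restrictions on the number of models and on cluster size relative to the optimal risk. We center the criterion at its exact mean. A Pythagorean identity compares this mean with the mean-squared error, and an elementary martingale inequality bounds the fluctuations by the square root of the same mean. No remainder terms arise, and the inequalities of Whittle, Rosenthal, and Khintchine are not used. The argument also gives a finite-sample bound, and does not require Hansen's upper bound on the eigenvalues of the within-cluster covariance matrices.

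## 1 Introduction

When errors are correlated within clusters, it is natural to cross-validate by holding out one whole cluster at a time. Hansen (2025) justified this practice for choosing among least squares regressions. His main result, Theorem 3, says that the mean-squared error (MSE) of the selected model, divided by that of the best candidate, tends to one in probability. It holds for independent clusters under the moment, eigenvalue, leverage, and growth conditions restated as Assumption 1 below. This paper gives a simpler proof of that theorem and of the uniform approximation behind it, his Theorem 2.

The only earlier proof we know is Hansen's. It splits the gap between the criterion and the MSE into six remainder terms. Three are bounded by norm and trace calculations, starting from a Woodbury formula for the delete-cluster fit. The other three require cluster versions of the two inequalities of Whittle (1960). These are derived in turn from the matrix Rosenthal inequality of Hansen (2015), symmetrization, and Khintchine's inequality.

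We replace all of this with two observations. First, the error of the full-sample fit on a cluster is the sum of two independent pieces, one from the delete-cluster fit and one from the cluster's own errors. Their mean squares add, which compares the mean of the criterion with the MSE in one step. Second, the criterion, less a term common to all models, is a quadratic polynomial in the errors whose squared coefficients are controlled by its own mean. Revealing the clusters one at a time then shows that it stays near this mean. The martingale inequality needed here follows from Taylor's theorem, and we include its proof.

Delete-cluster cross-validation goes back to Rice and Silverman (1991). Xu and Huang (2012) showed that it approximates the loss of a penalized spline at a nonrandom tuning parameter, whereas Hansen's theorem requires uniformity over a growing list of models. For independent observations, optimality is due to Li (1987) and Andrews (1991). From them we take the idea of passing through the risk of the leave-out fit, and the use of a moment bound followed by a sum over models. Our estimate of that sum is Hansen's, written as an integral.

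The tools are also classical. Identity (7) below is the cluster form of the leave-out identity of Craven and Wahba (1979); see Lemma 3.1 of Xu and Huang (2012). The martingale inequality appears for real variables in Rio (2009). We prove it by the differentiation method found in Ball, Carlen, and Lieb (1994) and Ricard and Xu (2016). Martingale representations of quadratic forms are used by Bai and Silverstein (1998) and Kelejian and Prucha (2001), among many others. Our contribution is the short route from these tools to Hansen's theorem.

Sections 2–4 define the model, the criterion, and the risk. Section 5 states the results and compares the two proofs. Section 6 concludes. The Appendix contains the entire proof.

## 2 Clustered Regression

There are $G$ clusters, of sizes $n_1,\dots,n_G$. Let $n=\sum_g n_g$ and $N_n=\max_g n_g$. Cluster $g$ has an $n_g\times1$ outcome $Y_g$ and potential regressors $X_g$, with

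$$
Y_g=\mu_g+e_g,\qquad \mu_g=\mathbb E[Y_g\mid X_g],\qquad \Sigma_g=\mathbb E[e_ge_g'\mid X_g].
$$

The entries of $e_g$ are $e_{ig}$. Dropping the subscript $g$ denotes stacking over clusters, except that $\Sigma=\operatorname{diag}\{\Sigma_1,\dots,\Sigma_G\}$.

The candidate models are $m=1,\dots,M$, where $M$ may depend on $n$. Model $m$ uses an $n\times k(m)$ matrix $Z(m)$ of full column rank, built from $X$, with cluster blocks $Z_g(m)$. The models need not be nested. Let $\widehat\beta(m)$ be the least squares coefficient from the regression of $Y$ on $Z(m)$. The fitted values are

$$
\widehat\mu(m)=Z(m)\widehat\beta(m)=P(m)Y,\qquad P(m)=Z(m)\big(Z(m)'Z(m)\big)^{-1}Z(m)'.
$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $P_g(m)$ be the $g$th diagonal block of $P(m)$. The maximal cluster leverage is

$$
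h_n=\max_{m,g}\|P_g(m)\|.
$$

## 3 Cross-Validation

Let $\widetilde\beta_{-g}(m)$ be the least squares coefficient computed without cluster $g$, and let $\widetilde\mu_g(m)=Z_g(m)\widetilde\beta_{-g}(m)$ be the resulting prediction for that cluster. The delete-cluster criterion and the model it selects are

$$
\mathrm{CCV}(m)=|Y-\widetilde\mu(m)|^2,\qquad \widehat m\in\operatorname*{argmin}_{1\le m\le M}\mathrm{CCV}(m).
$$

Ties may be broken by any rule. Subtracting $e'e$ does not change the ranking of the models, so $\widehat m$ also minimizes

$$
T(m)=\mathrm{CCV}(m)-e'e.
$$

## 4 MSE

The risks of the full-sample and delete-cluster fits are

$$
\mathrm{MSE}(m)=\mathbb E\big[|\widehat\mu(m)-\mu|^2\mid X\big],\qquad S(m)=\mathbb E\big[|\widetilde\mu(m)-\mu|^2\mid X\big].
$$

Models are judged by the first. The second is used only in the proof. Let $m_{\rm opt}$ minimize $\mathrm{MSE}(m)$, and put $Q_n=\mathrm{MSE}(m_{\rm opt})$.

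## 5 Asymptotic Optimality of CCV

The following conditions are those of Hansen (2025), with his numbering. The constants do not depend on $n$. Parts 2–5 hold almost surely, for all values of the indices.

**Assumption 1**

1. *The $G$ pairs $(Y_g,X_g)$ are independent.*
2. *There are $r>1$ and $D<\infty$ with $\mathbb E[|e_{ig}|^{4r}\mid X]\le D$.*
3. *The eigenvalues of $\Sigma_g$ are at least $\underline\lambda>0$.*
4. *The eigenvalues of $\Sigma_g$ are at most $\bar\lambda<\infty$.*
5. *The matrices $I-P_g(m)$ are nonsingular.*
6. *$h_n=o_p(1)$.*
7. *There are $A>0$ and $\phi\in(1/r,1]$ with $k(m)\ge Am^\phi$ for all $m$.*
8. *$\rho_n:=N_n^{2r}/Q_n^{\,r-1/\phi}=o_p(1)$.*

Part 5 makes the delete-cluster coefficients well defined. Part 4 is listed for comparison and will not be used. We first state a bound for a fixed sample size.

**Theorem 1** *Suppose that parts 1–3, 5, and 7 of Assumption 1 hold. There is a constant $C$, depending only on $(r,D,\underline\lambda,A,\phi)$, with the following property. For $0<\varepsilon<1$, on the event $\{h_n\le1/2\}$, the conditional probability given $X$ is at least $1-C\varepsilon^{-2r}\rho_n$ that both*

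$$
(1-\varepsilon)(1-h_n)\le\frac{\mathrm{CCV}(m)-e'e}{\mathrm{MSE}(m)}\le\frac{1+\varepsilon}{(1-h_n)^2}\quad\text{for all }m \tag{1}
$$

*and*

$$
1\le\frac{\mathrm{MSE}(\widehat m)}{\mathrm{MSE}(m_{\rm opt})}\le\frac{1+\varepsilon}{(1-\varepsilon)(1-h_n)^3}. \tag{2}
$$

Adding parts 6 and 8 gives Hansen's Theorems 2 and 3.

**Theorem 2** *Suppose that Assumption 1 holds, with or without part 4. Then, as $n\to\infty$,*

$$
\max_{1\le m\le M}\left|\frac{\mathrm{CCV}(m)-e'e}{\mathrm{MSE}(m)}-1\right|\xrightarrow[p]{}0
\qquad\text{and}\qquad
\frac{\mathrm{MSE}(\widehat m)}{\mathrm{MSE}(m_{\rm opt})}\xrightarrow[p]{}1. \tag{3}
$$

Omitting part 4 matters when clusters grow. With a cluster random effect of fixed variance $\sigma_u^2>0$, as in Hansen's Example 1, the largest eigenvalue of $\Sigma_g$ is at least $n_g\sigma_u^2$. Part 4 then forces bounded cluster sizes. Theorem 2 lets them grow, subject to parts 6 and 8.

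Table 1 shows where the proof is shortened. The savings come mainly from centering at $S(m)$ and bounding the fluctuations in terms of $S(m)$ itself. Because of this we never compute the matrix that maps $Y$ to $\widetilde\mu(m)$, and never compare its Frobenius norm with $k(m)$.

**Table 1: The Two Proofs**

| Step | Hansen (2025) | This paper |
|---|---|---|
| Algebra of deletion | Woodbury formula and norm bounds (his Lemmas 4–5) | Subtract two normal equations |
| Mean of the criterion | Three remainders, using part 4 | One Pythagorean identity (Lemma 2) |
| Fluctuations | Three remainders and two Whittle inequalities | One martingale (Lemma 3) |
| Underlying inequalities | Matrix Rosenthal and Khintchine, both cited | Lemma 1, proved here |

## 6 Conclusion

Under Assumption 1, delete-cluster cross-validation is optimal for two reasons. Small leverage makes the mean of $\mathrm{CCV}(m)-e'e$ close to the MSE, and independence across clusters keeps its fluctuations within a multiple of $N_n$ times the square root of that mean. Neither fact requires a separate upper bound on the within-cluster eigenvalues. We have not revisited Hansen's results on delete-one cross-validation or fixed effects.

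## 7 Appendix

Until Section 7.4, all probabilities and expectations are conditional on $X$, and the assumptions of Theorem 1 are in force. Thus $\mu$ and the regressors are fixed, and $e_1,\dots,e_G$ are independent with mean zero. We write $h=h_n$, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ for a random vector $U$.

### 7.1 Martingale Inequality

**Lemma 1** *Let $p>2$. Let $\xi_0,\dots,\xi_J$ be random vectors with finite $p$th moments such that $\mathbb E[\xi_j\mid\xi_0,\dots,\xi_{j-1}]=0$ for $j\ge1$. Then*

$$
\Big\|\sum_j\xi_j\Big\|_p^2\le(p-1)\sum_j\|\xi_j\|_p^2 .
$$

**Proof.** By induction, it is enough to show that $\mathbb E[V\mid U]=0$ implies

$$
\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2. \tag{4}
$$

We may assume $\|U\|_p>0$. The Hessian of $x\mapsto|x|^p$ is continuous and has norm $p(p-1)|x|^{p-2}$. So $\psi(t)=\mathbb E|U+tV|^p$ can be differentiated twice under the expectation, and Hölder's inequality gives

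$$
\psi''(t)\le p(p-1)\,\mathbb E\big[|U+tV|^{p-2}|V|^2\big]\le p(p-1)\,\psi(t)^{1-2/p}\|V\|_p^2 .
$$

Also $\psi'(0)=p\,\mathbb E[|U|^{p-2}U'V]=0$, so $\psi\ge\psi(0)>0$ by convexity. Put $f=\psi^{2/p}$. Then $f'(0)=0$ and, because $2/p<1$,

$$
f''\le\tfrac2p\,\psi^{2/p-1}\psi''\le2(p-1)\|V\|_p^2 .
$$

Taylor's theorem gives $f(1)\le f(0)+(p-1)\|V\|_p^2$, which is (4). ■

### 7.2 Intermediate Results

Fix a model and drop $m$ from the notation. For any fixed $n\times n$ matrix $K$, the bias-variance decomposition and Assumption 1.3 give

$$
\mathbb E|KY-\mu|^2=|(I-K)\mu|^2+\operatorname{tr}(K\Sigma K')\ge|(I-K)\mu|^2+\underline\lambda\|K\|_F^2. \tag{5}
$$

For the projection $K=P$ this yields

$$
\mathrm{MSE}\ge\operatorname{tr}(P\Sigma)\ge\underline\lambda k>0. \tag{6}
$$

Subtracting the normal equations for $\widetilde\beta_{-g}$ from those for $\widehat\beta$ gives $Z'Z(\widehat\beta-\widetilde\beta_{-g})=Z_g'(Y_g-\widetilde\mu_g)$. Premultiplying by $Z_g(Z'Z)^{-1}$, we obtain

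$$
\widehat\mu_g=(I-P_g)\widetilde\mu_g+P_gY_g. \tag{7}
$$

Note that $P_g$ is symmetric with eigenvalues in $[0,h]$.

**Lemma 2** *If $h<1$, then $\mathbb E\,T=S$ and $(1-h)\,\mathrm{MSE}\le S\le(1-h)^{-2}\,\mathrm{MSE}$.*

**Proof.** The vector $d_g=\widetilde\mu_g-\mu_g$ does not involve $Y_g$, so it is independent of $e_g$. Since $T=\sum_g(|d_g|^2-2e_g'd_g)$, we have $\mathbb E\,T=S$.

By (7), $\widehat\mu_g-\mu_g=(I-P_g)d_g+P_ge_g$. The two terms are independent and the second has mean zero. Therefore

$$
\mathrm{MSE}=\sum_g\mathbb E|(I-P_g)d_g|^2+\sum_g\mathbb E|P_ge_g|^2 .
$$

The first sum lies between $(1-h)^2S$ and $S$. The second lies between $0$ and $h\sum_g\operatorname{tr}(P_g\Sigma_g)=h\operatorname{tr}(P\Sigma)$. With (6), this gives $(1-h)^2S\le\mathrm{MSE}\le S+h\,\mathrm{MSE}$. ■

**Lemma 3** *If $h\le1/2$, then $\mathbb E|T-S|^{2r}\le C_0N_n^{2r}S^r$, where $C_0=D\,(1152\,r^2/\underline\lambda)^r$.*

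**Proof.** Write $\widetilde\mu=LY$, where $L$ depends only on the regressors. By (7), $Y_g-\widehat\mu_g=(I-P_g)(Y_g-\widetilde\mu_g)$. Hence $\tfrac12|(I-L)Y|\le|(I-P)Y|\le|Y|$. This holds for every $Y\in\mathbb R^n$, so $\|I-L\|\le2$.

Put $v=(I-L)\mu$. Then

$$
T=|v+(I-L)e|^2-|e|^2=|v|^2+2a'e+e'Be,
$$

where $a=(I-L)'v$ and $B=(I-L)'(I-L)-I=-L-L'(I-L)$. The bound on $\|I-L\|$, and (5) with $K=L$, give

$$
|a|\le2|v|,\qquad\|B\|_F\le3\|L\|_F,\qquad|v|^2+\underline\lambda\|L\|_F^2\le S. \tag{8}
$$

Partition $a$ and the symmetric matrix $B$ by cluster, and assign each term of $T$ to the last cluster that it involves:

$$
T=|v|^2+\sum_ge_g'w_g,\qquad w_g=2a_g+2\sum_{j<g}B_{gj}e_j+B_{gg}e_g .
$$

Given $e_1,\dots,e_{g-1}$, the mean of $e_g'w_g$ is the constant $\operatorname{tr}(B_{gg}\Sigma_g)$. So the variables $\xi_g=e_g'w_g-\mathbb E[e_g'w_g]$ are martingale differences, and their sum is $T-\mathbb E\,T=T-S$.

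Let $\kappa=N_nD^{1/(2r)}$. By Assumptions 1.2–1.3 and Minkowski's inequality,

$$
\underline\lambda\le\|e_g\|_{4r}^2\le\sum_i\|e_{ig}^2\|_{2r}\le\kappa .
$$

The Cauchy–Schwarz inequality gives $\|\xi_g\|_{2r}^2\le4\|e_g'w_g\|_{2r}^2\le4\kappa\|w_g\|_{4r}^2$. Now apply Lemma 1 twice: to $\sum_g\xi_g$ with $p=2r$, and then with $p=4r$ to each $w_g$, which is a constant plus independent centered terms. Using $|B_{gj}e_j|\le\|B_{gj}\|_F|e_j|$, we find

$$
\begin{aligned}
\|T-S\|_{2r}^2&\le8r\kappa\sum_g\|w_g\|_{4r}^2\\
&\le8r\kappa\sum_g16r\Big(|a_g|^2+\kappa\sum_j\|B_{gj}\|_F^2\Big)\\
&=128\,r^2\kappa\big(|a|^2+\kappa\|B\|_F^2\big)\\
&\le1152\,r^2\kappa^2S/\underline\lambda .
\end{aligned}
$$

The last step uses (8) and $\underline\lambda\le\kappa$. Raise both sides to the power $r$ and note that $\kappa^{2r}=DN_n^{2r}$. ■

### 7.3 Proof of Theorem 1

By (6) and Assumption 1.7, $\mathrm{MSE}(m)\ge\max\{Q_n,\underline\lambda Am^\phi\}$. This bound is nondecreasing in $m$, and $\phi r>1$, so

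$$
\sum_{m=1}^M\mathrm{MSE}(m)^{-r}\le\int_0^\infty\max\{Q_n,\underline\lambda Ax^\phi\}^{-r}\,dx=C_1Q_n^{1/\phi-r},
\qquad C_1=\frac{\phi r\,(\underline\lambda A)^{-1/\phi}}{\phi r-1}.
$$

When $h\le1/2$, Lemma 2 gives $S(m)\ge\mathrm{MSE}(m)/2$. By Markov's inequality and Lemma 3,

$$
\mathbb P\big[\,|T(m)-S(m)|>\varepsilon S(m)\text{ for some }m\,\big]\le\frac{C_0N_n^{2r}}{\varepsilon^{2r}}\sum_{m=1}^MS(m)^{-r}\le\frac{C\rho_n}{\varepsilon^{2r}},
$$

where $C=2^rC_0C_1$. Outside this event, Lemma 2 gives (1). Since $\widehat m$ minimizes $T$, (1) implies

$$
(1-\varepsilon)(1-h)\,\mathrm{MSE}(\widehat m)\le T(\widehat m)\le T(m_{\rm opt})\le\frac{1+\varepsilon}{(1-h)^2}\,\mathrm{MSE}(m_{\rm opt}).
$$

This is the upper bound in (2). The lower bound is the definition of $m_{\rm opt}$. ■

### 7.4 Proof of Theorem 2

Fix $0<\varepsilon\le1/2$. Averaging Theorem 1 over $X$, the probability that (1), (2), and $h_n\le\varepsilon$ all hold is at least

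$$
1-\mathbb P[h_n>\varepsilon]-\mathbb E\min\{1,C\varepsilon^{-2r}\rho_n\}.
$$

This tends to one by Assumptions 1.6 and 1.8 and bounded convergence. On that event, every ratio in (1) and (2) lies between $(1-\varepsilon)^2$ and $(1+\varepsilon)/(1-\varepsilon)^4$. Both endpoints tend to one as $\varepsilon\to0$, which proves (3). ■
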